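# Lower bounds for strongly convex composite optimization beyond Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex and $M$-smooth, let $g$ be known and $\mu$-strongly convex, and put $\kappa=M/\mu$. In a Hilbert space, the method Prox-ITEM reduces the squared distance to the minimizer of $f+g$ by a factor $\varepsilon$ with at most $\lceil\frac12\sqrt{1+\kappa}\,\log(4/\varepsilon)\rceil$ gradient calls. We show that no deterministic method has this guarantee in all normed spaces.

For $\ell_p$ spaces of unrestricted dimension, with $\kappa\ge2$, $e^{-\kappa}\le\varepsilon\le1/4$ and a known bound on the initial distance, the minimax number of calls has order $\sqrt\kappa\log(\Gamma_p/\varepsilon)$, uniformly in $p$. Here $\Gamma_p=\min\{\sqrt\kappa,1/(p-1)\}$ for $p\le2$, and $\Gamma_p=\kappa^{1/2-1/p}$ for $p\ge2$. Thus, for fixed $p$, halving the distance bound takes $\Theta(\sqrt\kappa)$ calls if $1<p\le2$, and $\Theta(\sqrt\kappa\log\kappa)$ calls otherwise.

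The linear rate also fails. For another family of norms, the worst-case squared distance cannot decay at a rate better than $1-(\sqrt2+o(1))/\sqrt\kappa$ per call as $\kappa\to\infty$. In Hilbert spaces the corresponding constant is $2$.

**Mathematics subject classification 2020.** 90C25, 90C60, 68Q25, 46B20.

## 1 Introduction

In a non-Euclidean norm, a single function can seldom be both smooth and strongly convex with a dimension-free condition number. Composite problems avoid this obstacle, because the two properties can belong to different terms. Entropy-regularized minimization over a simplex is the standard example. We study

$$\operatorname*{minimize}_{x\in E}\; f(x)+g(x)\tag{1.1}$$

under the following hypotheses.

**Assumption 1.1.**

1. $(E,\|\cdot\|)$ is a finite-dimensional real normed space.
2. $f:E\to\mathbb R$ is convex and $M$-smooth, with $M>0$.
3. $g:E\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\mu$-strongly convex, with $\mu>0$.

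We write $\kappa=M/\mu$ and denote the unique minimizer by $x^\star$.

If the norm is Euclidean, moving $\frac\mu2\|\cdot\|^2$ from $g$ to $f$ gives the setting of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [1], with inverse condition number $q=1/(1+\kappa)$. Their method Prox-ITEM is exactly minimax optimal there among span-based methods. Its guarantee implies (see Section 1.3)

$$\|z^k-x^\star\|^2\le4(1-\sqrt q)^{2k}\|x^0-x^\star\|^2.\tag{1.2}$$

This improves on the classical accelerated bound in two ways. The constant in front does not grow with $\kappa$, and the exponent is $2k$ instead of $k$.

Both (1.1) and (1.2) make sense in every norm, and classical acceleration works in every norm. We ask whether the Hilbert space assumption of [1] can be removed. Neither improvement survives its removal, even for deterministic methods that know $g$ completely.

The loss in the constant changes the order of the complexity. In high-dimensional $\ell_1$, and in high-dimensional $\ell_p$ for fixed $p>2$, order $\sqrt\kappa\log\kappa$ calls are needed just to halve a bound on the distance. We determine the order for every $p$, including the transitions near $p=1$ and $p=2$, for accuracies $e^{-\kappa}\le\varepsilon\le1/4$.

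The loss in the exponent persists at arbitrarily high accuracy. For large $\kappa$ and suitable norms, it costs a factor of at least $\sqrt2-o(1)$ in the number of calls. We do not determine the best exponent over all norms.

### 1.1 Related work

For smooth strongly convex minimization in Hilbert spaces, the rate $1-\sqrt q$ is due to Van Scoy, Freeman and Lynch [2]. Taylor and Drori [3, 4] found the exact minimax bound, and [1] extends it to composite problems. Ushiyama [5] had earlier reached the leading constant $\sqrt2$ in the exponent for composite problems. Recent exact results for other initial conditions [6, 7] are also Euclidean.

Acceleration in general norms goes back to [8, 9, 10], and the use of power-type regularizers in $\ell_p$ to [11]. Our upper bound is a routine application of those techniques. It is included to show that the $\ell_p$ lower bound is tight.

The closest lower bounds are those of Guzmán and Nemirovski [12] for smooth minimization in $\ell_p$, and those of Diakonikolas and Guzmán [13] for the model (1.1) with powers of norms as regularizers. Loginov et al. [14] treat smoothness and strong convexity measured in different norms. These results allow logarithmic or $p$-dependent gaps, so they do not decide whether (1.2) extends. Under relative smoothness, a weaker hypothesis than ours, Bregman methods cannot be accelerated at all [15].

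We borrow three ideas.

- The rule for revealing coordinates in Section 4 is the resisting oracle of Nemirovski and Yudin [16], as used in [12].
- The pattern of affine pieces in both hard functions, and the form of the function in Lemma 3.3, follow the construction of Drori and Taylor [4].
- The regularizer in Section 3.2 is a perspective function, like the dilated distance-generating functions of [17].

The local smoothing of [12] loses a logarithm in $\ell_\infty$, which would prevent a tight bound here. Section 3.1 uses a nested smoothing that loses only a constant.

### 1.2 Organization

Section 2 defines the oracle model and states the three theorems. Section 3 builds the functions needed for the lower bounds. Sections 4, 5 and 6 each prove one theorem, and Section 7 lists what remains open.

### 1.3 Notation and preliminaries

The dual norm is $\|\cdot\|_*$, and logarithms are natural. For differentiable $h$, put
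$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
A convex function $h$ on $E$ is *$M$-smooth* if it is differentiable and $D_h(y,x)\le\frac M2\|y-x\|^2$ for all $x,y$. Equivalently, $\nabla h$ is $M$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. A function $h$ is *$\mu$-strongly convex* if, for all $x,y$ and $t\in[0,1]$,
$$h((1-t)x+ty)\le(1-t)h(x)+th(y)-\tfrac\mu2t(1-t)\|x-y\|^2 .$$
If $F$ is $1$-strongly convex with minimizer $x^\star$, then

$$\tfrac12\|x-x^\star\|^2\le F(x)-F(x^\star),\qquad \|x-x^\star\|\le\|s\|_*\quad\text{for }s\in\partial F(x).\tag{1.3}$$

We use two standard facts.

**Proposition 1.2.**

1. A proper, lower semicontinuous, convex function is $\mu$-strongly convex for $\|\cdot\|$ if and only if its Fenchel conjugate is finite and $\mu^{-1}$-smooth for $\|\cdot\|_*$ [18].
2. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [19].

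Finally, we derive (1.2). The factor in [1, Theorem 2.1] is $1/(1+qA_k)$, where $A_0=0$ and
$$(1-q)\sqrt{A_{k+1}}=\sqrt{1+A_k}+\sqrt{1+qA_k}.$$
Squaring shows that $(1-q)\sqrt{1+qA_{k+1}}=q\sqrt{1+A_k}+\sqrt{1+qA_k}$. Hence $B_k=\sqrt{1+qA_k}+\sqrt{qA_k}$ satisfies $(1-\sqrt q)B_{k+1}\ge B_k$. Since $B_0=1$ and $1+qA_k\ge B_k^2/4$, (1.2) follows.

## 2 Main results

A *method with $k$ calls* knows the space $E$, the constants $M$ and $\mu$, the function $g$, a point $x^0$ and a number $R>0$ with $\|x^0-x^\star\|\le R$. It queries at most $k$ points of $E$ and receives $f$ and $\nabla f$ at each. The queries and the output are arbitrary deterministic functions of the earlier answers. In particular, proximal and mirror steps for $g$ are free, and there is no span restriction.

For a class $\mathcal E$ of normed spaces, define

$$\mathcal R_k(\mathcal E,\kappa)=\sup_{E\in\mathcal E}\ \sup_{g,x^0,R}\ \inf_{\mathsf A}\ \sup_f\ \frac{\|\mathsf A(f)-x^\star\|^2}{R^2},$$

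$$N(\mathcal E,\kappa,\varepsilon)=\min\{k:\mathcal R_k(\mathcal E,\kappa)\le\varepsilon\}.$$

Here $\mathsf A$ ranges over methods with $k$ calls, and the instances satisfy Assumption 1.1 and $\|x^0-x^\star\|\le R$. By scaling, $M$ and $\mu$ matter only through $\kappa$.

Let $\mathcal L_p=\{\ell_p^n:n\ge1\}$, and let $\mathcal N$ be the class of all finite-dimensional normed spaces. With $1/0=\infty$, set

$$\Gamma_p=\begin{cases}\min\{\sqrt\kappa,\ 1/(p-1)\},&1\le p\le2,\\ \kappa^{1/2-1/p},&2\le p\le\infty.\end{cases}$$

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for all $p\in[1,\infty]$, $\kappa\ge2$ and $\varepsilon\in[e^{-\kappa},1/4]$,*
$$N(\mathcal L_p,\kappa,\varepsilon)\ge c\sqrt\kappa\,\log(\Gamma_p/\varepsilon).$$

Section 4 contains the proof. The next result shows that the bound is tight.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $p\in[1,\infty]$, $\kappa\ge2$ and $\varepsilon\in(0,1/4]$,*
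$$N(\mathcal L_p,\kappa,\varepsilon)\le C\sqrt\kappa\,\log(\Gamma_p/\varepsilon).$$
*Moreover, for $\kappa\ge2$ and $k\ge k_0=\lceil\sqrt\kappa\rceil$,*
$$\mathcal R_k(\mathcal N,\kappa)\le32\sqrt\kappa\,(1+\kappa^{-1/2})^{-(k-k_0)}.\tag{2.1}$$

Section 5 contains the proof.

**Remark 2.3.**

1. For $\kappa\ge2$ and $e^{-\kappa}\le\varepsilon\le1/4$, the complexity over all norms is $\Theta(\sqrt\kappa\log(\kappa/\varepsilon))$. Both $\ell_1$ and $\ell_\infty$ attain this order.
2. The hard regularizers are familiar. For $p\ge2$ we use $\frac12\|\cdot\|_2^2$. For $p=1$ we use the entropy on a simplex plus a quadratic in one extra variable. In every case $x^0$ minimizes $g$.
3. Against $n$ calls, the hard instances have dimension $n+1$ if $p\ge2$, and $2^n+1$ if $p<2$.

The last theorem concerns the linear rate.

**Theorem 2.4.** *For every $\gamma>\sqrt2$ there is $\kappa_\gamma$ such that, for all $\kappa\ge\kappa_\gamma$ and all $k\ge0$,*
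$$\mathcal R_k(\mathcal N,\kappa)\ge\frac1{4\sqrt\kappa}\exp\Big(-\frac{\gamma k}{\sqrt\kappa}\Big).$$

Section 6 contains the proof. The hard space depends on $\kappa$ and $k$.

**Remark 2.5.** We have $(1-\sqrt q)^{2k}\le\exp(-2k/\sqrt{1+\kappa})$. So, for large $\kappa$, (1.2) fails over $\mathcal N$ even if the factor $4$ is replaced by an arbitrary function of $\kappa$. By (2.1) and Theorem 2.4, the best leading constant in the exponent over $\mathcal N$ lies between $1$ and $\sqrt2$.

## 3 Auxiliary constructions for the lower bounds

The two subsections are independent. They serve Theorems 2.1 and 2.4, respectively.

### 3.1 A nested smoothing in $\ell_\infty$

Fix an integer $n\ge1$ and numbers $\theta\in(0,1/2]$ and $b_0,\varepsilon>0$. For $0\le k<n$, put
$$b_k=b_0(1-\theta)^k,\qquad d_k=400\,b_k/\theta,\qquad w_k=b_k^2/2 .$$
Put also $d_n=0$ and $\beta=8\sqrt\varepsilon$. We assume

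$$b_{n-1}^2/\theta\ge\varepsilon,\qquad\log(1+n)\le1/\theta.\tag{3.1}$$

The first inequality gives $\beta\le d_k$ for $k<n$. Summing the geometric series gives

$$\sum_{i=k}^{l-1}b_i+d_l\le d_k\qquad(0\le k<l\le n).\tag{3.2}$$

For $(\xi,t)\in\mathbb R^n\times\mathbb R$, define the convex functions
$$\begin{aligned}
P_k(\xi,t)&=-\sum_{i<k}b_i\xi_i-d_k\xi_k+\beta\sqrt{\beta^2+t^2}\qquad(k<n),\\
P_n(\xi,t)&=-\sum_{i<n}b_i\xi_i-\beta t .
\end{aligned}$$

Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and satisfies
$$\chi'(u)=\min\{1,(1+1/n)(1-e^{-u})\}\qquad(u\ge0).$$
It is convex and has three further properties:

- $u-1\le\chi(u)\le\max\{u,0\}$ for all $u$;
- $\chi'(u)=1$ for $u\ge\log(1+n)$;
- both one-sided derivatives of $\chi'$ at $u$ lie in $[0,\,1+1/n-\chi'(u)]$.

Define recursively

$$V_n=P_n,\qquad V_k=P_k+w_k\,\chi\Big(\frac{V_{k+1}-P_k}{w_k}\Big)\quad(k=n-1,\dots,0).\tag{3.3}$$

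**Lemma 3.1.** *Under (3.1), the following hold.*

1. *$V_0$ is convex and $65(400/\theta)^2$-smooth for $\|\cdot\|_\infty$.*
2. *Let $k<n$, and suppose that $\xi_k\le-|\xi_i|$ for all $i\ge k$. Then the value and gradient of $V_0$ at $(\xi,t)$ equal those of the function obtained by starting (3.3) from $V_k=P_k$. That function depends only on $\xi_0,\dots,\xi_k,t$ and is even in $t$.*
3. *If $b_i/2\le a_i\le b_i$ for all $i<n$, then $\nabla V_0(a,\beta)=-(b,\beta)$.*

*Proof.* Write $\chi_k'=\chi'((V_{k+1}-P_k)/w_k)\in[0,1]$. The recursion gives

$$V_{k+1}-w_k\le V_k\le\max\{P_k,V_{k+1}\},\qquad\nabla V_k=(1-\chi_k')\nabla P_k+\chi_k'\nabla V_{k+1}.\tag{3.4}$$

*Part 1.* The map $(u,v)\mapsto u+w_k\chi((v-u)/w_k)$ is convex and nondecreasing in each argument. So every $V_k$ is convex.

By (3.4), $\nabla V_{k+1}$ is a convex combination of the gradients $\nabla P_l$ with $l>k$. Hence (3.2) yields
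$$\|\nabla V_{k+1}-\nabla P_k\|_1\le2d_k+2\beta\le4d_k .$$

Restrict all functions to a line whose direction has $\ell_\infty$ norm one. Their first derivatives are Lipschitz, and $P_k''\le1$. Put $B=16d_k^2/w_k=32(400/\theta)^2$. Differentiating (3.4) gives, almost everywhere on the line,
$$V_k''\le(1-\chi_k')+\chi_k'V_{k+1}''+(1-\chi_k'+1/n)B .$$
The right side is a convex combination of $1+B$ and $V_{k+1}''$, plus $B/n$. By backward induction, $V_k''\le1+B+(n-k)B/n$. Thus $V_0''\le1+2B\le65(400/\theta)^2$.

*Part 2.* For $l>k$, the hypothesis, (3.2) and $|t|\le\sqrt{\beta^2+t^2}$ give
$$P_l-P_k\le\Big(-d_k+\sum_{i=k}^{l-1}b_i+d_l\Big)|\xi_k|\le0 .$$
By (3.4), $V_{k+1}\le P_k$ at $(\xi,t)$. Hence $V_k=P_k$ and $\nabla V_k=\nabla P_k$ at this point, and the claim follows from (3.3) and (3.4).

*Part 3.* At $(a,\beta)$, for $k<n$,
$$P_n-P_k=d_ka_k-\sum_{i=k}^{n-1}b_ia_i-(1+\sqrt2)\beta^2\ge199\,\frac{b_k^2}\theta-192\,\varepsilon\ge\frac{b_k^2}\theta=\frac{2w_k}\theta .$$
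By (3.4), $V_{k+1}\ge P_n-\sum_{l=k+1}^{n-1}w_l\ge P_n-w_k/\theta$. Therefore
$$(V_{k+1}-P_k)/w_k\ge1/\theta\ge\log(1+n).$$
So every $\chi_k'$ equals $1$, and $\nabla V_0=\nabla P_n$. ∎

### 3.2 A perspective regularizer and a chain adapted to it

Fix $\gamma'>\sqrt2$, and set
$$K=\lceil\kappa^{1/4}\rceil,\qquad\Lambda=K^{3/4},\qquad\eta=\frac{\sqrt{K+1}}\Lambda,\qquad d=\sqrt{\kappa/2}.$$
We take $\kappa$ large enough that $K\ge16$, $\eta\le1$, $K\le2d/3$, $\gamma'K<\sqrt\kappa$, and

$$\frac{\gamma'(d-K)}{\sqrt\kappa}\ge1+\frac\Lambda K+\frac{9K}\kappa+\frac{7\eta}2 .\tag{3.5}$$

This is possible because the two sides of (3.5) tend to $\gamma'/\sqrt2$ and $1$. Note that $\Lambda\le K/2$. Put
$$\lambda_j=(1-\gamma'K/\sqrt\kappa)^{j/2}\qquad(j\ge0).$$

On a coordinate space whose coordinates are partitioned into groups, define

$$\|u\|_*^2=\sum_{\text{groups }I}\big(\|u_I\|_2^2+\eta\|u_I\|_{4/3}^2\big),\tag{3.6}$$

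and let $\|\cdot\|$ be the norm dual to it. Then $\|x\|\le\|x\|_2$.

We describe the regularizer through its conjugate. For $\lambda>0$, $m\ge K$ and $(u_0,u)\in\mathbb R\times\mathbb R^m$, let
$$H(u)=\max_{\|r\|_4\le K^{1/4}}\Big\{\langle u,r\rangle-\frac\lambda2\|r\|_2^2\Big\},\qquad\Psi(t)=\max_{0\le z\le\lambda}\Big\{zt-\frac\Lambda2z^2\Big\},$$
$$h_\lambda(u_0,u)=\Psi\big(u_0+H(u)\big).$$

**Lemma 3.2.** *The function $h_\lambda$ is convex and $1$-smooth for the norm (3.6) with a single group. Moreover $\nabla h_\lambda(0)=0$, and for every $S\subseteq\{1,\dots,m\}$ with $|S|=K$,*
$$\nabla h_\lambda\big(\lambda(\Lambda-K/2),\ \lambda\mathbf 1_S\big)=\lambda(1,\mathbf 1_S).$$

*Proof.* The function $H$ is convex, $\lambda^{-1}$-smooth for $\|\cdot\|_2$, and $K^{1/4}$-Lipschitz for $\|\cdot\|_{4/3}$. The function $\Psi$ is convex and $\Lambda^{-1}$-smooth, with $0\le\Psi'\le\lambda$. In particular $h_\lambda$ is convex.

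Let $t$ and $t'$ be the values of the argument of $\Psi$ at $(u_0,u)$ and at $(u_0+v_0,u+v)$. Hölder's inequality gives $|t'-t|\le(K+1)^{1/4}\|(v_0,v)\|_{4/3}$. The Bregman distance of $h_\lambda$ between these two points is therefore
$$\Psi'(t)D_H(u+v,u)+D_\Psi(t',t)\le\tfrac12\|v\|_2^2+\tfrac\eta2\|(v_0,v)\|_{4/3}^2 .$$
This proves smoothness.

At the origin, $H=0$ and $\Psi'(0)=0$. At $u=\lambda\mathbf 1_S$, the maximizer in $H$ is $r=\mathbf 1_S$, so $H(u)=K\lambda/2$ and $\nabla H(u)=\mathbf 1_S$. Since $\Psi'(\Lambda\lambda)=\lambda$, the gradient formula follows. ∎

In the last formula of Lemma 3.2, the point and the gradient have inner product $(K/2+\Lambda)\lambda^2$. For a quadratic regularizer and $K$ coordinates of size $\lambda$, it would be $K\lambda^2$. This saving of almost one half produces the constant $\sqrt2$.

Now fix $J\ge1$ and put $n=JK$ and $j(i)=\lfloor i/K\rfloor$. Let $Z$ be the coordinate space with basis $e_0,\dots,e_{n-1},e'_0,\dots,e'_{J-1}$. Its $j$th group consists of $e'_j$ and the vectors $e_i$ with $j(i)=j$. Define
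$$a=\sum_i\lambda_{j(i)}e_i+\sum_j\lambda_je'_j,\qquad b=\sum_i\lambda_{j(i)}e_i+(\Lambda-K/2)\sum_j\lambda_je'_j .$$
For $t<n$, let $Z_t$ be the span of $e_0,\dots,e_t,e'_0,\dots,e'_{j(t)}$.

**Lemma 3.3.** *There is a convex function $\varphi$ on $Z$, $\kappa$-smooth for $\|\cdot\|$, with the following properties.*

1. *For each $t<n$ there is a differentiable function $\varphi_t$, depending only on the coordinates in $Z_t$, such that $\varphi(x)=\varphi_t(x)$ and $\nabla\varphi(x)=\nabla\varphi_t(x)$ whenever $x\in Z_t$ and $\langle e_t,x\rangle=0$.*
2. *$\nabla\varphi(a)=-b$.*

*Proof.* Put $v_n=b$ and $o_n=0$. For $l<n$, put
$$v_l=\sum_{i<l}\lambda_{j(i)}e_i+d\lambda_{j(l)}e_l+(\Lambda-K/2)\sum_{j\le j(l)}\lambda_je'_j,\qquad o_l=\frac{1+7\eta}2\sum_{i=l}^{n-1}\lambda_{j(i)}^2 .$$
By Proposition 1.2, the function
$$\Omega(s)=\tfrac12\sum_I\big(\|s_I\|_2^2+3\eta\|s_I\|_{4/3}^2\big)$$
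is $1$-strongly convex for $\|\cdot\|_*$. Each partial derivative of $\Omega$ has the sign of the corresponding coordinate.

For a probability vector $\alpha$ on $\{0,\dots,n\}$, write $s=\sum_l\alpha_lv_l$, and define
$$\varphi(x)=\max_\alpha\Big\{\sum_l\alpha_lo_l-\langle s,x\rangle-\frac{\Omega(s)}\kappa\Big\}.$$
This is the conjugate, evaluated at $-x$, of a closed $\kappa^{-1}$-strongly convex function of $s$. So $\varphi$ is convex and $\kappa$-smooth, and $\nabla\varphi(x)=-s$ at any maximizer. A vector $\alpha$ is a maximizer exactly when every index $l$ in its support maximizes

$$o_l-\langle v_l,\ x+\nabla\Omega(s)/\kappa\rangle.\tag{3.7}$$

*Part 1.* Define $\varphi_t$ by restricting $\alpha$ to be supported on $\{0,\dots,t\}$. It suffices to show that, for the stated $x$, no maximizer has $\alpha_l>0$ with $l>t$. Suppose that one does, and write $\lambda=\lambda_{j(l-1)}$. We have
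$$v_{l-1}-v_l=(d-1)\lambda e_{l-1}-d\lambda_{j(l)}e_l+(K/2-\Lambda)\lambda_{j(l)}e'_{j(l)} .$$
Here the second term is absent if $l=n$, and the third is present only if $l<n$ and $K$ divides $l$. This vector is orthogonal to $x$.

The $e$-coordinates of $s$ are nonnegative and its $e'$-coordinates are nonpositive. So the last two terms have nonpositive inner product with $\nabla\Omega(s)$.

For the group $I$ containing $e_{l-1}$, we have $s_{l-1}\le d\lambda$ and $\|s_I\|_1\le(d+3K/2)\lambda\le2d\lambda$. Consequently
$$0\le\partial_{l-1}\Omega(s)\le s_{l-1}+3\eta\|s_I\|_{4/3}\le(1+6\eta)d\lambda .$$
Comparing (3.7) at $l$ and $l-1$, and using $d^2=\kappa/2$, gives
$$\frac{1+7\eta}2\lambda^2=o_{l-1}-o_l\le\frac{\langle v_{l-1}-v_l,\nabla\Omega(s)\rangle}\kappa\le\frac{1+6\eta}2\lambda^2 ,$$
a contradiction.

*Part 2.* We show that the unit mass at $n$ is a maximizer at $x=a$. By (3.7), we need
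$$o_l\le\langle v_l-b,\ a+\nabla\Omega(b)/\kappa\rangle\qquad(l<n).$$
Let $j=j(l)$ and $T=\sum_{i\ge j}\lambda_i^2=\lambda_j^2\sqrt\kappa/(\gamma'K)$. The definitions give
$$o_l\le\frac{1+7\eta}2KT,\qquad\langle v_l-b,a\rangle\ge(d-K)\lambda_j^2-(K/2+\Lambda)T .$$

The vector $v_l-b$ equals $d\lambda_je_l$ minus the restriction of $b$ to some coordinates in the groups $j,j+1,\dots$. The coordinatewise products of $b$ and $\nabla\Omega(b)$ are nonnegative. On the $i$th group $I$ they sum to
$$\|b_I\|_2^2+3\eta\|b_I\|_{4/3}^2\le4\|b_I\|_1^2\le9K^2\lambda_i^2 .$$
Since $\partial_l\Omega(b)\ge0$, it follows that $\langle v_l-b,\nabla\Omega(b)\rangle\ge-9K^2T$. After division by $KT$, the required inequality follows from (3.5). ∎

## 4 Proof of Theorem 2.1

At least one call is always needed: take $E=\mathbb R$, $g(x)=x^2/2$, $f(x)=\pm x$, $x^0=0$ and $R=1$. When $\kappa$ is bounded, so is $\sqrt\kappa\log(\Gamma_p/\varepsilon)$, because $\varepsilon\ge e^{-\kappa}$. We may therefore assume that $\kappa$ exceeds a large absolute constant.

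**Parameters.** Put $\theta=5600/\sqrt\kappa\le1/2$ and
$$G=\begin{cases}\theta^{-(1-2/p)},&p\ge2,\\ 1,&4/3\le p<2,\\ \min\{1/\theta,\ 1/(3(p-1))\},&1\le p<4/3 .\end{cases}$$
Then $1\le G\le1/\theta$ and $G\ge\Gamma_p/5600$. Apply Section 3.1 with
$$b_0=\sqrt{\theta G}\le1,\qquad n=\Big\lceil\frac{\log(G/\varepsilon)}{4\theta}\Big\rceil .$$

Since $1-\theta\ge e^{-2\theta}$, we have $b_{n-1}^2/\theta\ge Ge^{-4\theta(n-1)}\ge\varepsilon$. Since $\varepsilon\ge e^{-\kappa}$, we have $\log(1+n)=O(\log\kappa)$, which is at most $1/\theta$ for large $\kappa$. Thus (3.1) holds. Also $\|b\|_2^2\le G$.

**The regularizer.** We construct a space $E_0$ isometric to a member of $\mathcal L_p$, linear functionals $X_0,\dots,X_{n-1}$ of norm at most one, and a closed $\frac12$-strongly convex function $g_0$ with minimizer $\bar x$. They will have the following property. For every signed permutation $c$ of the vector $b$, there is a point $x_c$ with

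$$\|x_c-\bar x\|\le3,\qquad\sum_ic_iX_i\in\partial g_0(x_c),\qquad\tfrac12\le X_i(x_c)/c_i\le1\ \text{ for all }i.\tag{4.1}$$

*Case $p\ge2$.* Take $E_0=\ell_p^n$, $X_i(x)=x_i$, $g_0=\frac12\|\cdot\|_2^2$ and $x_c=c$. Then $\bar x=0$ and $\|c\|_p\le b_0\theta^{-1/p}=1$.

For $p<2$, let $E_0$ be $L_p$ of the uniform probability measure on $\{-1,1\}^n$. Let $\sigma_i$ be the coordinate functions, and put $X_i(x)=\mathbb E[\sigma_ix]$.

*Case $4/3\le p<2$.* Take $g_0(x)=\frac12\mathbb E x^2$ and $x_c=\sum_ic_i\sigma_i$. Since $\|\cdot\|_{L_p}\le\|\cdot\|_{L_2}$, the function $g_0$ is $1$-strongly convex and $\|x_c\|\le\sqrt G=1$. Also $\bar x=0$ and $X_i(x_c)=c_i$.

*Case $1\le p<4/3$.* Put $\rho=p/(2-p)\in[1,2)$. Take $g_0(x)=\mathbb E[x\log x]$ on
$$\mathcal C=\{x\ge0:\ \mathbb Ex=1,\ \|x\|_{L_\rho}\le2\},$$
and $g_0=+\infty$ elsewhere. Its minimizer is $\bar x\equiv1$. For positive $x\in\mathcal C$, Hölder's inequality gives
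$$\|h\|_{L_p}^2\le\|x\|_{L_\rho}\,\mathbb E[h^2/x]\le2\,\mathbb E[h^2/x].$$
The last expectation is the Hessian form of the entropy. By continuity, $g_0$ is $\frac12$-strongly convex on all of $\mathcal C$.

Let $x_c=\prod_i(1+\sigma_i\tanh c_i)$. This density is proportional to $\exp(\sum_ic_i\sigma_i)$, so it minimizes $\mathbb E[x\log x]-\sum_ic_iX_i(x)$ over all densities. Moreover $X_i(x_c)=\tanh c_i$, and $\frac12\le(\tanh u)/u\le1$ for $0<|u|\le1$.

For $|u|<1$, Jensen's inequality under the density $1+u\sigma_i$ gives $\mathbb E(1+u\sigma_i)^\rho\le(1+u^2)^{\rho-1}$. Since $1-1/\rho\le2(p-1)$,
$$\|x_c\|_{L_p}\le\|x_c\|_{L_\rho}\le\exp\big(2(p-1)G\big)\le e^{2/3}<2 .$$
Thus $x_c\in\mathcal C$, and (4.1) holds.

**The instances.** Let $E=E_0\oplus_p\mathbb R$, and put
$$g(x,t)=g_0(x)+t^2/2,\qquad x^0=(\bar x,0),\qquad R=7 .$$
Since $\|(x,t)\|^2\le3(\frac12\|x\|^2+t^2)$, the function $g$ is $\frac13$-strongly convex.

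For a permutation $\pi$ of $\{0,\dots,n-1\}$ and signs $s_0,\dots,s_{n-1},\tau$, define
$$f(x,t)=V_0\big(\xi(x),\tau t\big),\qquad\xi_k(x)=s_kX_{\pi(k)}(x).$$
The inner linear map has norm at most one from $E$ to $\ell_\infty^{n+1}$. By Lemma 3.1(1), $f$ is convex and smooth with constant $65\kappa/196\le\kappa/3$. So Assumption 1.1 holds with ratio $\kappa$.

Let $c_{\pi(k)}=s_kb_k$. By (4.1), $\xi_k(x_c)\in[b_k/2,b_k]$. Lemma 3.1(3) then gives
$$-\nabla f(x_c,\tau\beta)=\Big(\sum_ic_iX_i,\ \tau\beta\Big)\in\partial g(x_c,\tau\beta).$$
Hence $x^\star=(x_c,\tau\beta)$, and $\|x^\star-x^0\|\le3+\beta\le R$.

**The resisting oracle.** Consider a method with $n$ calls. We may assume that it uses all of them. At its query $(y^k,t^k)$, for $k=0,\dots,n-1$, choose an unused index $\pi(k)$ that maximizes $|X_i(y^k)|$. Choose $s_k$ so that $\xi_k(y^k)\le0$.

The hypothesis of Lemma 3.1(2) then holds for every completion of these choices. So the answer to the query depends neither on the later choices nor on $\tau$.

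The instances with $\tau=1$ and $\tau=-1$ therefore produce the same output. Their minimizers are $2\beta$ apart. For one of them the squared error is at least $\beta^2=64\varepsilon>\varepsilon R^2$. Hence $N(\mathcal L_p,\kappa,\varepsilon)>n$.

Finally, $G/\varepsilon\ge4$ and $\Gamma_p\le5600\,G$ imply $\log(\Gamma_p/\varepsilon)\le8\log(G/\varepsilon)$. Thus $n\ge\log(\Gamma_p/\varepsilon)/(32\theta)$, which proves the theorem. ∎

## 5 Proof of Theorem 2.2

Normalize $\mu=1$, $M=\kappa$, $x^0=0$ and $R=1$. Let $F=f+g$, and let $\mathbb B$ be the unit ball. Suppose that $\omega$ is convex and differentiable, with $\omega\ge\omega(0)=0$, and that for some $\Delta\ge0$,

$$D_\omega(y,x)\ge\tfrac12\|y-x\|^2-\Delta\qquad(x,y\in\mathbb B).\tag{5.1}$$

**The method.** Put $W_k=k^2/(4\kappa)$ for $k\le k_0$, and $W_{k+1}=(1+\kappa^{-1/2})W_k$ for $k\ge k_0$. Let $\alpha_k=W_{k+1}-W_k$. Let $\nu_k=1$ for $k<k_0$ and $\nu_k=0$ otherwise. In both ranges,

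$$\kappa\alpha_k^2\le W_{k+1}(W_k+\nu_k).\tag{5.2}$$

Starting from $\psi_0=\omega$ and $z^0=0$, run the estimate-sequence scheme
$$\begin{aligned}
y^k&=(W_kx^k+\alpha_kz^k)/W_{k+1},\\
\psi_{k+1}&=\psi_k+\alpha_kF_k,\qquad\text{where } F_k=f(y^k)+\langle\nabla f(y^k),\cdot-y^k\rangle+g,\\
z^{k+1}&=\operatorname*{argmin}_{\mathbb B}\psi_{k+1},\\
x^{k+1}&=(W_kx^k+\alpha_kz^{k+1})/W_{k+1}.
\end{aligned}$$
The subproblems are well posed because $x^\star\in\mathbb B\cap\operatorname{dom}g$. Computing $x^k$ takes $k$ calls.

**The estimate.** The function $\psi_k-\omega$ is $W_k$-strongly convex. Optimality of $z^k$, (5.1) and $D_\omega\ge0$ give
$$\psi_k(z^{k+1})\ge\psi_k(z^k)+\tfrac12(W_k+\nu_k)\|z^{k+1}-z^k\|^2-\nu_k\Delta .$$

Next, $x^{k+1}-y^k=\alpha_k(z^{k+1}-z^k)/W_{k+1}$. Smoothness of $f$, convexity of $F_k$ and $F_k\le F$ give
$$W_{k+1}F(x^{k+1})\le W_kF(x^k)+\alpha_kF_k(z^{k+1})+\frac{\kappa\alpha_k^2}{2W_{k+1}}\|z^{k+1}-z^k\|^2,$$
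where $W_0F(x^0)$ is read as $0$.

By (5.2), the quantity $W_kF(x^k)-\psi_k(z^k)$ increases by at most $\nu_k\Delta$ in step $k$. It starts at zero, and $\psi_k(z^k)\le\omega(x^\star)+W_kF(x^\star)$. Using (1.3) and $W_{k_0}\ge1/4$, we obtain for $k\ge k_0$

$$\|x^k-x^\star\|^2\le8Q\,(1+\kappa^{-1/2})^{-(k-k_0)},\qquad Q=\max_{\mathbb B}\omega+k_0\Delta.\tag{5.3}$$

**The choice of $\omega$.**

- In any norm, take $\omega=0$ and $\Delta=2$. Then $Q\le4\sqrt\kappa$, which proves (2.1).
- For $1<p\le2$, take $\omega=\|\cdot\|_p^2/(2(p-1))$ and $\Delta=0$. Then $Q\le1/(p-1)$.
- For $2\le p\le4$, take $\omega=8k_0^{1-2/p}\|\cdot\|_p^p/p$. Integrating the scalar inequality $(|u|^{p-2}u-|v|^{p-2}v)(u-v)\ge2^{2-p}|u-v|^p$ gives $D_\omega(y,x)\ge\frac12k_0^{1-2/p}\|y-x\|_p^p$. This is at least $\frac12\|y-x\|_p^2$ when $\|y-x\|_p\ge k_0^{-1/p}$. So (5.1) holds with $\Delta=\frac12k_0^{-2/p}$, and $Q\le9\Gamma_p$.

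For $p>4$ the first choice suffices, since $\sqrt\kappa\le\Gamma_p^2$. Thus, for every $p$, some choice has $Q\le9\Gamma_p^2$. The bound on $N$ follows from (5.3). ∎

## 6 Proof of Theorem 2.4

Fix $\gamma'\in(\sqrt2,\gamma)$, and let $\kappa$ be as large as Section 3.2 requires. Given $k$, put $J=\lfloor k/K\rfloor+1$ and $n=JK>k$. Let $m>K$ be an integer, to be taken large with $\kappa$ and $k$ fixed.

**The space and the regularizer.** For each level $j<J$, the space $E$ has $m$ groups. Each group has one distinguished coordinate and $m$ ordinary coordinates. The dual norm is (3.6).

Define $g^*$ as the sum over all groups of $h_{\lambda_j}$, where $j$ is the level of the group and $u_0$ is its distinguished coordinate. By Lemma 3.2, $g^*$ is convex and $1$-smooth for $\|\cdot\|_*$. Its conjugate $g$ is therefore $1$-strongly convex. Take $x^0=0$ and $R=\kappa^{1/4}$.

**Hiding the chain.** Fix a method, which we may assume makes exactly $k$ calls. Denote its queries by $y^0,\dots,y^{k-1}$ and its output by $y^k$.

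We build two linear maps $U,\widetilde U:Z\to E^*$ in steps $t=0,\dots,n-1$. Let $\Pi_t$ be the Euclidean projection onto the span of $y^0,\dots,y^{\min\{t,k\}}$. The numbers $\|\Pi_te\|_2^2$, over all coordinate vectors $e$, sum to at most $n$. So the following choices are possible at step $t$.

- If $t=jK$, select a group of level $j$ whose distinguished vector $e$ has $\|\Pi_te\|_2^2\le n/m$. Set $Ue'_j=e$ and $\widetilde Ue'_j=e-\Pi_te$.
- In the group selected for level $j(t)$, select an unused ordinary vector $e$ with $\|\Pi_te\|_2^2\le n/(m-K)$. Set $Ue_t=e$ and $\widetilde Ue_t=e-\Pi_te$.

The map $U$ is an isometry for the norms (3.6). On $E^*$ we have $\|u\|_*^2\le(1+\sqrt{m+1})\|u\|_2^2$. Hence
$$\|\widetilde U-U\|\le\zeta:=(n+J)\sqrt{\frac{n(1+\sqrt{m+1})}{m-K}} .$$
The number $\zeta$ does not depend on the method, and it tends to zero as $m\to\infty$. Define
$$f(x)=(1+\zeta)^{-2}\varphi(\widetilde U^\top x).$$
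Since $\|\widetilde U\|\le1+\zeta$, this function is convex and $\kappa$-smooth.

For $t\le k$, every column of $\widetilde U$ chosen at step $t$ or later annihilates $y^t$. So $\widetilde U^\top y^t$ lies in $Z_t$ and has zero $e_t$-coordinate. By Lemma 3.3(1), the value and gradient of $f$ at $y^t$ involve only the columns chosen up to step $t$. The construction can therefore be interleaved with the run of the method, and all answers agree with the final $f$.

**The minimizer.** Lemma 3.2 gives $\nabla g^*(Ub)=Ua$, so $Ub\in\partial g(Ua)$. Lemma 3.3(2) gives $\nabla\varphi(U^\top Ua)=\nabla\varphi(a)=-b$. Since $\nabla\varphi$ is Lipschitz,
$$\|\nabla f(Ua)+Ub\|_*=O(\zeta),$$
with an implied constant independent of $m$ and of the method. By (1.3), $\|x^\star-Ua\|=O(\zeta)$. Furthermore,
$$\|Ua\|^2\le\|a\|_2^2\le\frac{(K+1)\sqrt\kappa}{\gamma'K}\le0.8\,R^2 .$$
So $\|x^\star\|\le R$ for large $m$, and the instance is admissible.

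**The error.** The functional $\widetilde Ue_k$ vanishes at the output $y^k$ and has norm at most $\sqrt2(1+\zeta)$. At $x^\star$ it takes the value $\lambda_{j(k)}+O(\zeta)$. For large $m$ we conclude that $\|y^k-x^\star\|\ge\lambda_{j(k)}/2$. Therefore
$$\mathcal R_k(\mathcal N,\kappa)\ge\frac{\lambda_{j(k)}^2}{4\sqrt\kappa}\ge\frac1{4\sqrt\kappa}\Big(1-\frac{\gamma'K}{\sqrt\kappa}\Big)^{k/K}.$$
Since $K/\sqrt\kappa\to0$ and $\gamma'<\gamma$, we have $1-\gamma'K/\sqrt\kappa\ge\exp(-\gamma K/\sqrt\kappa)$ for large $\kappa$. None of the conditions on $\kappa$ depends on $k$, so the theorem follows. ∎

## 7 Conclusion

The Hilbert space assumption behind Prox-ITEM cannot be dropped. Among the $\ell_p$ spaces, deterministic methods can halve the distance bound in $O(\sqrt\kappa)$ calls, in all dimensions, exactly when $1<p\le2$. Over all norms, the leading constant in the exponent falls from $2$ to at most $\sqrt2$.

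The exact value of that constant in $[1,\sqrt2]$ remains open. The arguments also leave open whether the lower bounds hold for randomized methods, and whether Theorem 2.1 holds for $\varepsilon<e^{-\kappa}$.

## References

1. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
2. B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters* 2, 2018.
3. A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming* 199, 2023.
4. Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity* 68, 2022.
5. K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. Preprint, 2025.
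6. Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.
7. P. Vernimmen, F. Glineur, B. Goujaud and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611, 2026.
8. Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 2005.
9. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization* 16, 2006.
10. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
11. A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics* 25, 1985.
12. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31, 2015.
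13. J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Mathematical Programming* 208, 2024.
14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
15. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming* 194, 2022.
16. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35, 2010.
18. S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research* 13, 2012.
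19. K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.
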